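# Fitting $k$-Modal Functions in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the number of peaks is a basic way to regularize a univariate regression function or distribution. Empirical risk minimization under this constraint takes nearly-linear time when there is one peak. With two or more peaks, the fastest exact algorithms have been quadratic in the sample size $n$ since the work of Demetriou and Powell in 1991.

We give a deterministic algorithm which computes an exactly optimal fit with at most $k$ peaks in $O(n\log^2 n)$ operations, for every $k$. It covers the weighted squared, absolute, quantile, Huber, logistic and Poisson losses, as well as maximum likelihood estimation of $k$-modal distributions. Our starting point is the segment tree dynamic program that Hu, Jambulapati, Tian and Yang developed for calibration testing. We turn it into a data structure which reports the isotonic regression loss on any window of the data in logarithmic time. To remove the dependence on $k$, we give a strongly polynomial $O(n\log n)$-time algorithm for shortest $k$-link paths under Monge costs, answering a question of Aggarwal, Schieber and Tokuyama. Finally, we show that bounding the number of constant pieces, instead of peaks, makes the problem as hard as $(\min,+)$-convolution.

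## 1 Introduction

Shape constraints let a learner use qualitative knowledge about a function without choosing a parametric form or a bandwidth [GS18]. The standard example is isotonic regression, whose least squares version is solvable in linear time. Many signals, such as spectra and densities of mixed populations, rise and fall several times. For these, the natural constraint is a bound on the number of peaks.

**Definition 1 ($k$-modal regression).** A sequence is *unimodal* if it is a nondecreasing sequence followed by a nonincreasing one, either of which may be empty. It is *$k$-modal* if it is a concatenation of at most $k$ unimodal sequences. Given convex losses $\ell_1,\dots,\ell_n$, the *$k$-modal regression* problem is to minimize $\sum_{i=1}^n \ell_i(u_i)$ over $k$-modal sequences $u$.

After sorting a sample by its covariate, this is empirical risk minimization over functions with at most $k$ local maxima. The Boolean members of this class are the unions of $k$ intervals [BBBY12], and its probability mass functions are the $k$-modal distributions [DDS14].

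The feasible set is not convex, because the turning points are unknown. When $k=1$, one can try every peak location using two passes of isotonic regression [Sto08]. When $k\ge2$, some monotone sections have two unknown endpoints, so there are $\Theta(n^2)$ candidate sections. Demetriou and Powell [DP91] solved the least squares problem by dynamic programming over these candidates. The best bound we know from this line of work is $O(n^2+kn\log n)$ [DP91, Dem22]. We ask whether fitting many peaks can be made nearly as cheap as fitting one.

### 1.1 Our results

Our main result gives a positive answer for all of the standard losses.

**Theorem 1 (Informal, see Theorem 4).** *For every $k$, the $k$-modal regression problem with convex piecewise quadratic, logistic or Poisson losses can be solved exactly and deterministically in $O(n\log^2 n)$ time.*

To our knowledge, no subquadratic exact algorithm was previously known, even for least squares with $k=2$. As in earlier work, time counts operations on real numbers. The bound does not depend on $k$, on the magnitude of the data, or on a noise model. We obtain the same runtime for three related tasks:

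- fitting a prescribed number of monotone sections, which is the formulation of [DP91] (Corollary 2);
- finding the fewest peaks that achieve a given loss (Corollary 3);
- computing the maximum likelihood $k$-modal distribution on an ordered finite domain of any size (Corollary 4).

Independence from $k$ comes from a general result about Monge costs, which are defined in Section 2.

**Theorem 2 (Informal, see Theorem 3, Corollary 1).** *A cheapest $k$-link path in a complete directed acyclic graph with $n$ vertices and Monge costs can be found deterministically in $O(n\log n)$ time.*

Aggarwal, Schieber and Tokuyama [AST94] solved this problem in $O(n\sqrt{k\log n}+n\log n)$ time, and in $O(n\log U)$ time for integer costs bounded by $U$. They raised the question of a strongly polynomial nearly-linear bound. Schieber [Sch98] obtained $n2^{O(\sqrt{\log k\log\log n})}$ for $k=\Omega(\log n)$, and Wan [Wan24] obtained nearly-linear time when $k$ or $n-k$ is polylogarithmic. Theorem 2 covers all $k$. In particular, it solves one-dimensional $k$-means in $O(n\log n)$ time, through the known reduction to Monge paths [Wu91, GLM+17].

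In Section 6, we complement these algorithms with a conditional lower bound for an alternative constraint. Weighted least squares with at most $k$ *constant* pieces has no strongly subquadratic algorithm unless $(\min,+)$-convolution does (Theorem 5).

### 1.2 Our techniques

There are two obstacles: evaluating candidate sections quickly, and enforcing the budget $k$ without paying for $k$ rounds of dynamic programming.

For the first, we build on [HJTY24]. That work computes the smooth calibration error by sweeping along a path while maintaining a convex function of one variable. Each step adds a simple function and clips slopes. Both are range updates, so a segment tree with deferred updates performs them quickly. Isotonic regression has a recursion of the same form, with slopes clipped at zero.

We run this recursion outward from the midpoint of each interval in a binary decomposition of the data, and keep every version of the tree. One would like to evaluate a window by joining two stored functions at a midpoint. However, each stored function is parameterized by the fitted value at the *far* end of its sweep, whereas joining requires the value at the midpoint. A convexity identity (Lemma 1) converts one into the other. The join is then a simultaneous descent of two trees.

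For the second obstacle, we use that the section costs are Monge. The optimal loss is then convex in $k$, so the budget can be replaced by a price per peak. The difficulty is to find the right price in a number of trials that does not depend on the numerical data. Our main observation is that the demand for peaks is *local*: at any price, the global optimum places as many links in a window as that window would choose alone, up to an error of one (Lemma 6). Given the optima at two prices, we can therefore cut the data into blocks which each have only $O(1)$ critical prices between the two. We list all of these using a constant number of passes over the data. Their median is an approximate median of the global critical prices, so $O(\log n)$ rounds suffice.

### 1.3 Related work

Exact algorithms for piecewise monotone and $k$-peaked fitting appear in [DP91, Dem95, CSTY05, Dem22]. They take at least quadratic time in the worst case. The $kn\log n$ term quoted above already exploits an ordering property of optimal turning points, closely related to our Lemma 8. Distances to $k$-modal functions in the supremum and Kolmogorov norms can be computed in nearly-linear time [BMSW17], but those objectives are not sums of losses. For statistical guarantees on unimodal least squares, see [CL19]. For fast estimators in segmented regression which do not exactly minimize the empirical risk, see [ADLS16].

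Several of our tools are classical. Isotonic regression by dynamic programming over convex functions appears in [Rot19]. We use persistence [DSST89], and our search in two trees is modeled on bridge finding for convex hulls [OvL81]. Path exchange and the Lagrangian relaxation for Monge costs are from [AST94, Sch98], and Lemma 7 is the method of [ES76]. Generating trial parameters from short pieces of a path is reminiscent of Frederickson's algorithm for bottleneck partitioning [Fre91]. The main new step in Theorem 2 is to choose the pieces from two bracketing solutions, and to control the resulting ranks through locality.

## 2 Preliminaries

We write $[n]:=\{1,\dots,n\}$. For integers $s\le t$, the *window* $(s,t]$ is $\{s+1,\dots,t\}$. Arithmetic operations and comparisons on reals have unit cost.

Fitted values lie in an interval $I=[\alpha,\beta]$ with $\alpha<\beta$. For losses on $\mathbb R$ which attain their minima, we choose $I$ to contain a minimizer of each. This loses nothing, since clipping a sequence to $I$ preserves its monotone sections and increases no loss.

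**Definition 2 (Admissible losses).** Let $\Phi$ be a constant-dimensional space of differentiable functions on $(\alpha,\beta)$ which contains the constants. Assume that in $O(1)$ time we can evaluate a member of $\Phi$ and its derivative, and minimize it over a closed subinterval of $I$ on which it is convex. Convex losses $\ell_1,\dots,\ell_n$ are *admissible* if they are given piecewise by members of $\Phi$, with $O(n)$ pieces in total. Values at $\alpha$ and $\beta$ are defined as limits, and may be $+\infty$.

The span of $\{1,z,z^2\}$ covers the weighted squared, absolute, quantile and Huber losses, using only rational operations. The span of $\{1,\log z,\log(1-z)\}$ covers the logistic loss, written in terms of the predicted probability. The span of $\{1,z,\log z\}$ covers the Poisson loss. In these last two cases, logarithms also have unit cost.

**Definition 3 (Monge costs).** A function $c(s,t)$ on integers $0\le s<t\le n$ is *Monge* if

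$$c(s,t')+c(s',t)\le c(s,t)+c(s',t')\quad\text{for all } s\le s'<t'\le t. \tag{1}$$

It is *superadditive Monge* if, setting $c(s,s):=0$, inequality (1) also holds when $s'=t'$.

We use the following result on online matrix searching.

**Proposition 1 ([LS91], see also [GP90]).** *Let $c$ be Monge, and define $Y(t):=\min_{l\le s<t}\{X(s)+c(s,t)\}$ for $l<t\le r$. Suppose $X(l)$ is given, and each later $X(t)$ becomes available once $Y(t)$ has been output. Then all $Y(t)$, with minimizing indices, can be computed deterministically using $O(r-l)$ time and evaluations of $c$. The algorithm only needs to compare entries $X(s)+c(s,t)$.*

## 3 Isotonic regression on every window

In this section, we fix admissible losses. Let $a(s,t)$ be the least total loss of a nondecreasing fit on $(s,t]$, and let $b(s,t)$ be the same for a nonincreasing fit. Both vanish when $s=t$. We derive recursions for $a$ in Section 3.1, implement them in Section 3.2, and show how to answer queries in Section 3.3.

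### 3.1 Dynamic programming

For $z\in I$, let $L_{s,t}(z)$ be the least loss of a nondecreasing fit on $(s,t]$ whose entries are all at most $z$. Define $H_{s,t}(z)$ in the same way, with entries at least $z$. Let $T_{s,t}:=\sum_{i\in(s,t]}\ell_i$.

**Lemma 1.** *The functions $L_{s,t},H_{s,t}:I\to(-\infty,+\infty]$ are convex and continuous, and*

$$L_{s,t}(z)+H_{s,t}(z)=T_{s,t}(z)+a(s,t)\quad\text{for all } z\in(\alpha,\beta). \tag{2}$$

*Proof.* Each function is a partial minimum of a jointly convex problem, so it is convex. Fix $z\in(\alpha,\beta)$, and let $v$ and $v'$ attain $L_{s,t}(z)$ and $H_{s,t}(z)$. The sequence $x_i:=v_i+v_i'-z$ is nondecreasing. Both $x_i$ and $z$ lie in $[v_i,v_i']$, and they sum to $v_i+v_i'$. By convexity,

$$\ell_i(x_i)+\ell_i(z)\le \ell_i(v_i)+\ell_i(v_i').$$

Summing over $i$ shows that the left side of (2) is at least the right side.

Next, let $u$ attain $a(s,t)$. Clipping $u$ at $z$ gives

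$$L_{s,t}(z)\le\sum_{i\in(s,t]}\ell_i(\min(u_i,z)),\qquad H_{s,t}(z)\le\sum_{i\in(s,t]}\ell_i(\max(u_i,z)).$$

These two bounds sum to $T_{s,t}(z)+a(s,t)$. Hence (2) holds, and both bounds are equalities. They are also equalities at $z\in\{\alpha,\beta\}$, where each constraint is either vacuous or forces a constant fit. Continuity follows from these formulas. ∎

**Lemma 2.** *Let $s<t$.*

1. *If $\theta$ minimizes $G:=L_{s,t-1}+\ell_t$, then $L_{s,t}(z)=G(\min(z,\theta))$ and $a(s,t)=G(\theta)$.*
2. *If $\theta$ minimizes $G:=\ell_{s+1}+H_{s+1,t}$, then $H_{s,t}(z)=G(\max(z,\theta))$ and $a(s,t)=G(\theta)$.*
3. *If $s\le m\le t$, then $a(s,t)=\min_{z\in I}\{L_{s,m}(z)+H_{m,t}(z)\}$.*

*Proof.* Conditioning on the last fitted value gives $L_{s,t}(z)=\min_{z'\le z}G(z')$, and the first claim follows from convexity of $G$. The second is symmetric. For the third, two nondecreasing sequences concatenate to a nondecreasing sequence exactly when some $z$ bounds the first from above and the second from below. ∎

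### 3.2 A persistent segment tree

A *table* is a division of $I$ into $O(n)$ closed intervals of positive length, called *cells*, together with a pair $(f,g)\in\Phi^2$ on each cell. We also write $f$ and $g$ for the resulting piecewise functions. The following structure is the semigroup segment tree of [HJTY24], extended with splitting, persistence and a search operation.

**Lemma 3.** *Starting from the table with one cell and pair $(0,0)$, each of the following operations can be performed in $O(\log n)$ time. Updates create a new table and leave the old one available. Below, $R$ is a union of consecutive cells.*

- $\mathsf{Split}(z)$: *make $z$ a cell boundary.*
- $\mathsf{Add}(R,\varphi)$: *replace $(f,g)$ by $(f+\varphi,g+\varphi)$ on $R$, for $\varphi\in\Phi$.*
- $\mathsf{Set}(R,c)$: *replace $(f,g)$ by $(c,g)$ on $R$, for a constant $c$.*
- $\mathsf{Minimize}(G_1,G_2)$: *return a minimizer and the minimum of $G_1+G_2$, where each $G_j$ is convex and is the function $f$ or $g-f$ of some table.*

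*Proof.* The updates act on cells by maps $(f,g)\mapsto(\sigma f+\varphi,g+\psi)$, with $\sigma\in\{0,1\}$ and $\varphi,\psi\in\Phi$. This family contains the identity and is closed under composition, which takes $O(1)$ time.

We store the cells at the leaves of an AVL tree. Every node holds one such map, its *tag*. The pair of a cell is obtained from $(0,0)$ by applying the tags from its leaf up to the root. An internal node also holds its *key*, the boundary between the intervals of its two children. Finally, each node $v$ holds the pair $\mathrm{first}(v)$, obtained for its leftmost leaf by applying only the tags up to and including that of $v$.

To *push* an internal node, compose its tag onto the tags of both children and reset it to the identity. This changes no cell. A range update descends from the root, pushes the $O(\log n)$ nodes that partly overlap $R$, and composes the new map onto the $O(\log n)$ maximal nodes inside $R$. A split pushes along the path to a leaf, gives that leaf two children with identity tags, and rebalances, pushing nodes before they are rotated. In both cases, the modified nodes and their ancestors number $O(\log n)$, and their values of $\mathrm{first}$ can be recomputed from the bottom up. Copying these nodes, instead of overwriting them, preserves the old table.

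It remains to implement $\mathsf{Minimize}$. While descending a tree, we maintain the composition of the tags seen so far. Applying it to $\mathrm{first}$ of the right child gives the pair just to the right of the current key. Thus the right derivative $G_j'$ at the key is available in $O(1)$ time.

Let $z^\star$ be the smallest minimizer of $G:=G_1+G_2$. For $z\in(\alpha,\beta)$, we have $z^\star\le z$ if and only if $G'(z)\ge0$. We keep a current node in each tree whose interval contains $z^\star$, starting from the roots.

*Case 1: both nodes are internal.* Name the trees so that the keys satisfy $z_1\le z_2$, and let $d:=G_1'(z_1)+G_2'(z_2)$. Convexity gives $G'(z_1)\le d\le G'(z_2)$. If $d\ge0$, then $z^\star\le z_2$, and we move left in the second tree. Otherwise $z^\star>z_1$, and we move right in the first.

*Case 2: one node is a leaf with cell $[c,c']$, and the other has key $z$.* We move right if $z<c$, and left if $z\ge c'$. Otherwise we can evaluate $G'(z)$, and its sign determines the move.

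After $O(\log n)$ moves, both nodes are leaves. The intersection of their cells contains $z^\star$, and $G$ agrees there with a known member of $\Phi$. We minimize it in $O(1)$ time. ∎

### 3.3 Answering window queries

**Proposition 2.** *After $O(n\log^2 n)$ preprocessing time, any value $a(s,t)$ or $b(s,t)$ can be computed in $O(\log n)$ time. Optimal monotone fits on any collection of disjoint windows can be computed in $O(n\log n)$ total time.*

*Proof.* Reversing the order of the losses turns $b$ into $a$, so we only treat $a$. Build a balanced binary search tree on $\{0,\dots,n\}$. For a node $m$ whose subtree is $\{l,\dots,r\}$, we compute tables representing

$$(f,g)=(L_{m,t},T_{m,t})\ \text{ for } m\le t\le r,\qquad (f,g)=(H_{s,m},T_{s,m})\ \text{ for } l\le s\le m.$$

To pass from $t-1$ to $t$, add each piece of $\ell_t$ using $\mathsf{Split}$ and $\mathsf{Add}$. Call $\mathsf{Minimize}(f,0)$ to find $\theta$ and $a(m,t)$, and record the latter. Then split at $\theta$, and set $f$ to $a(m,t)$ on the cells to its right. This is correct by Lemma 2(1). The leftward sweep uses Lemma 2(2) in the same way. Each loss takes part in $O(\log n)$ sweeps, so the total time is $O(n\log^2 n)$.

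Given a query $(s,t)$, descend to the first node $m$ with $s\le m\le t$. Its subtree contains both $s$ and $t$. By (2), the functions $g-f$ of the tables stored for $s$ and $t$ are

$$G_1=L_{s,m}-a(s,m),\qquad G_2=H_{m,t}-a(m,t),$$

and both are convex. By Lemma 2(3), $a(s,t)=a(s,m)+a(m,t)+\min(G_1+G_2)$, which takes one call to $\mathsf{Minimize}$.

To recover a fit on $(s,t]$, sweep rightward from $s$ and record the minimizers $\theta_i$. By Lemma 2(1), the fit given by $u_t:=\theta_t$ and $u_i:=\min(\theta_i,u_{i+1})$ is optimal. Over disjoint windows, these sweeps take $O(n\log n)$ time. ∎

## 4 Shortest $k$-link paths

In this section, $w$ is an arbitrary Monge function. We set up the Lagrangian relaxation in Section 4.1, prove locality in Section 4.2, and give our search procedure in Section 4.3.

### 4.1 Prices and gains

Let $J=[l,r]$ for integers $0\le l<r\le n$. A *path on $J$ with $j$ links* is an integer sequence $l=x_0<\dots<x_j=r$, and its cost is $\sum_{i\in[j]}w(x_{i-1},x_i)$. Let $F_J(j)$ be the least cost of such a path. We omit the subscript when $J=[0,n]$. The following exchange argument is standard [AST94], and we include its proof.

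**Lemma 4.** *Let $(x_0,\dots,x_p)$ and $(y_0,\dots,y_q)$ be paths with $x_0=y_0$, $x_p\le y_q$ and $q\ge1$. Let $0\le\delta\le p-q$ be an integer. In $O(p)$ time, we can find a path from $x_0$ to $x_p$ with $p-\delta$ links and a path from $y_0$ to $y_q$ with $q+\delta$ links, whose total cost is at most that of the original pair.*

*Proof.* Let $i$ be the largest index in $\{0,\dots,q-1\}$ with $y_i\le x_{i+\delta}$. The index $0$ qualifies, so $i$ exists. We have $x_{i+\delta+1}\le y_{i+1}$. This follows from maximality if $i<q-1$, and from $x_{q+\delta}\le x_p\le y_q$ otherwise. Hence $y_i\le x_{i+\delta}<x_{i+\delta+1}\le y_{i+1}$. Applying (1) to these four points shows that

$$(y_0,\dots,y_i,x_{i+\delta+1},\dots,x_p)\quad\text{and}\quad(x_0,\dots,x_{i+\delta},y_{i+1},\dots,y_q)$$

have the required properties. ∎

Taking $(p,q,\delta)=(j+1,j-1,1)$ shows that $F_J$ is convex. Equivalently, the *gains*

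$$\gamma_J(j):=F_J(j)-F_J(j+1),\qquad 1\le j<r-l,$$

are nonincreasing in $j$. We always count gains with multiplicity.

A path on $J$ is *optimal at price $\lambda$* if it minimizes its cost plus $\lambda$ times its number of links. We call $\lambda$ *generic* if it is not a gain of any interval. At a generic price, every optimal path on $J$ has exactly

$$\kappa_J(\lambda):=1+\left|\{j:\gamma_J(j)>\lambda\}\right| \tag{3}$$

links. For a real $x$, let $x^+$ and $x^-$ denote $x+\epsilon$ and $x-\epsilon$, for sufficiently small $\epsilon>0$. These prices are generic. Algorithms treat $\epsilon$ symbolically, comparing expressions $y+j\epsilon$ lexicographically. We use $+\infty$ and $-\infty$ for generic prices above and below all gains. At these prices, the optimal path has one link or visits every integer of $J$, respectively.

**Definition 4 (Price oracle).** For $\tau\ge1$, a *$\tau$-price oracle* takes $J=[l,r]$ and a price of the form $x^\pm$ or $\pm\infty$. It returns an optimal path on $J$ at that price, and its cost, in $O(\tau(r-l))$ time.

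### 4.2 Link counts are local

We first prove that longer intervals use at least as many links. Monotonicity statements of this type also underlie [AST94, Sch98].

**Lemma 5.** *If $J\subseteq J'$ and $\lambda$ is generic, then $\kappa_J(\lambda)\le\kappa_{J'}(\lambda)$.*

*Proof.* Suppose that the intervals share their left endpoint, and that $p:=\kappa_J(\lambda)$ exceeds $q:=\kappa_{J'}(\lambda)$. Apply Lemma 4 with $\delta=p-q$ to optimal paths on $J$ and $J'$. The total number of links is unchanged and the total cost does not increase, so both new paths are optimal. The new path on $J$ has $q\ne p$ links, contradicting (3).

The case of a shared right endpoint follows by reflection, since $(s,t)\mapsto w(n-t,n-s)$ is Monge. In general, extend one endpoint at a time. ∎

**Lemma 6 (Locality).** *Let $P$ be the vertex set of an optimal path on $[0,n]$ at a generic price $\lambda$. For every $J=[l,r]$,*

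$$\Big|\,\kappa_J(\lambda)-|P\cap(l,r]|\,\Big|\le1. \tag{4}$$

*Moreover, cut $[0,n]$ into $m$ consecutive blocks which share endpoints, and let $\lambda<\lambda'$ be generic. The number of gains of $[0,n]$ in $(\lambda,\lambda')$ differs by at most $2m$ from the total number of gains of the blocks in $(\lambda,\lambda')$.*

*Proof.* Let $N:=|P\cap(l,r]|$. Every subpath of $P$ is optimal between its endpoints. The subpath from the last vertex at most $l$ to the first vertex at least $r$ has at most $N+1$ links, and its interval contains $J$. By Lemma 5, $\kappa_J(\lambda)\le N+1$. If $N\ge2$, the vertices in $(l,r]$ form a subpath with $N-1$ links inside $J$, so $\kappa_J(\lambda)\ge N-1$. This bound is trivial if $N\le1$, which proves (4).

Summing (4) over the blocks gives $|\kappa(\lambda)-\sum_J\kappa_J(\lambda)|\le m$, and the same holds at $\lambda'$. By (3), an interval $J$ has $\kappa_J(\lambda)-\kappa_J(\lambda')$ gains in $(\lambda,\lambda')$. Combining the two bounds proves the second claim. ∎

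### 4.3 Finding the right price

When an interval has few gains between two prices, we can afford to list them.

**Lemma 7.** *Let $\lambda<\lambda'$ be prices accepted by the oracle. If $J$ has $h$ gains in $(\lambda,\lambda')$, they can be listed using $O(h+1)$ oracle calls on $J$.*

*Proof.* Two calls give $p:=\kappa_J(\lambda')$ and $q:=\kappa_J(\lambda)=p+h$, together with $F_J(p)$ and $F_J(q)$. We need $\gamma_J(p),\dots,\gamma_J(q-1)$. If $p<q$, their mean is

$$x:=\frac{F_J(p)-F_J(q)}{q-p}.$$

A call at $x^+$ gives $j:=\kappa_J(x^+)$ and $F_J(j)$. If the gains we need all equal $x$, then $j\le p$, and we output them. Otherwise $\gamma_J(p)>x>\gamma_J(q-1)$, so $p<j<q$, and we recurse on the pairs $(p,j)$ and $(j,q)$. The recursion tree is binary and has at most $h$ leaves. ∎

Fix $k\in[n-1]$. Our target is the price $\gamma^\star:=\gamma(k)$. By (3), for any real $x$,

$$\gamma^\star>x\iff\kappa(x^+)>k,\qquad \gamma^\star<x\iff\kappa(x^-)\le k. \tag{5}$$

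Thus two oracle calls on $[0,n]$ compare $x$ with $\gamma^\star$.

**Algorithm 1 ($\mathsf{FindPrice}$).** Set $(\lambda,\lambda')\gets(-\infty,+\infty)$, and repeat the following steps.

1. Compute optimal paths $P$ and $P'$ on $[0,n]$ at the prices $\lambda$ and $\lambda'$. Let $h\gets\kappa(\lambda)-\kappa(\lambda')$.
2. If $h<24$, list the gains of $[0,n]$ in $(\lambda,\lambda')$. Compare each with $\gamma^\star$ using (5), and return one that equals it.
3. Define $\Delta(t):=|P\cap(0,t]|-|P'\cap(0,t]|$, and let $m\gets\lfloor h/12\rfloor$. For each $j\in[m-1]$, cut $[0,n]$ at the first $t$ with $\Delta(t)=12j$.
4. List the gains in $(\lambda,\lambda')$ of each resulting block. Let $x$ be a median of the combined list.
5. Compare $x$ with $\gamma^\star$. If they are equal, return $x$. If $\gamma^\star>x$, set $\lambda\gets x^+$. Otherwise, set $\lambda'\gets x^-$.

**Theorem 3.** *Let $w$ be Monge and $k\in[n]$. Given a $\tau$-price oracle, a cheapest $k$-link path on $[0,n]$ can be computed deterministically in $O(\tau n\log n)$ time.*

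*Proof.* If $k=n$, there is only one path. Otherwise, run Algorithm 1. By (5), it maintains $\lambda<\gamma^\star<\lambda'$, and by (3), $h$ is the number of gains of $[0,n]$ in this range. Hence Step 2 is correct, and it takes $O(\tau n)$ time by Lemma 7. Consider a round with $h\ge24$.

*The round takes $O(\tau n)$ time.* We have $\Delta(0)=0$, $\Delta(n)=h\ge12m$, and $|\Delta(t)-\Delta(t-1)|\le1$. So the cuts in Step 3 exist, are increasing, and lie strictly between $0$ and $n$. They produce $m$ blocks. Between the endpoints of each block, $\Delta$ increases by at most $23$. Applying (4) at both prices shows that each block has at most $25$ gains in $(\lambda,\lambda')$. By Lemma 7, Step 4 makes $O(1)$ oracle calls per block. The block lengths sum to $n$, and a median can be selected in linear time.

*The round reduces $h$ by a constant factor.* Let $M$ be the length of the list in Step 4. Lemma 6 gives $|M-h|\le2m\le h/6$, so the list is nonempty. If the algorithm does not return, the new range contains at most $M/2$ gains of the blocks. Applying Lemma 6 to the new range and the same blocks, the next value of $h$ is at most

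$$\frac M2+2m\le\frac h2+3m\le\frac{3h}4.$$

Initially $h=n-1$, so we find $\gamma^\star$ within $O(\log n)$ rounds.

Finally, compute optimal paths at $(\gamma^\star)^-$ and $(\gamma^\star)^+$. By (3), they have $p>k$ and $q\le k$ links, respectively. Both are also optimal at the price $\gamma^\star$. Apply Lemma 4 with $\delta=k-q$. The total number of links is unchanged and the total cost does not increase, so both resulting paths are optimal at $\gamma^\star$. One of them has $k$ links, and is therefore a cheapest $k$-link path. ∎

**Corollary 1.** *If $w$ is Monge and can be evaluated in $O(1)$ time, a cheapest $k$-link path can be computed deterministically in $O(n\log n)$ time.*

*Proof.* Proposition 1, with $X(l)=0$ and $X(t)=Y(t)+\lambda$, gives a $1$-price oracle for finite prices. The prices $\pm\infty$ are immediate. ∎

## 5 $k$-modal regression

In this section, we combine Proposition 2 with Theorem 3. Section 5.1 gives the reduction and its price oracle, and Section 5.2 states our main result and its consequences.

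### 5.1 $k$-modal regression is a $k$-link path problem

The least loss of a unimodal fit on $(s,t]$ is

$$w(s,t):=\min_{s\le p\le t}\{a(s,p)+b(p,t)\}. \tag{6}$$

**Lemma 8.** *The functions $a$ and $b$ are superadditive Monge. For any two superadditive Monge functions $a$ and $b$, the function $w$ in (6) is superadditive Monge.*

*Proof.* Let $s\le s'\le t'\le t$, and let $u$ and $v$ attain $a(s,t)$ and $a(s',t')$. On $(s,t']$, use $u$ up to index $s'$, followed by $\max(u,v)$. On $(s',t]$, use $\min(u,v)$ up to index $t'$, followed by $u$. Both fits are nondecreasing, and at each index they use the same multiset of values as $u$ and $v$. This proves (1) for $a$. Exchanging the maximum and minimum proves it for $b$.

For the second claim, let $p$ and $p'$ attain $w(s,t)$ and $w(s',t')$. If $p\le p'$, then

$$w(s,t')+w(s',t)\le a(s,p)+b(p,t')+a(s',p')+b(p',t)\le w(s,t)+w(s',t'),$$

where we used (1) for $b$ at $p\le p'\le t'\le t$. If $p>p'$, then

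$$w(s,t')+w(s',t)\le a(s,p')+b(p',t')+a(s',p)+b(p,t)\le w(s,t)+w(s',t'),$$

where we used (1) for $a$ at $s\le s'\le p'\le p$. ∎

Evaluating (6) directly takes a number of window queries proportional to $t-s$. The next lemma solves an entire priced problem on $[s,t]$ with the same number of queries, up to a constant factor.

**Lemma 9.** *Let $a$ and $b$ be superadditive Monge functions which can be evaluated in $O(\tau)$ time, and suppose $a(s,s+1)\le b(s,s+1)$ for all $s$. Then $w$ in (6) has a $\tau$-price oracle.*

*Proof.* The prices $\pm\infty$ only require $w(l,r)$ or $\sum_{i\in(l,r]}w(i-1,i)$, which take $O(r-l)$ evaluations of $a$ and $b$.

For $s<t$, we have $a(s,s+1)+b(s+1,t)\le b(s,t)$, so we may require $p>s$ in (6). Given a finite price $\lambda$, let $D(l):=0$, and for $t=l+1,\dots,r$ compute

$$U(t):=\lambda+\min_{l\le s<t}\{D(s)+a(s,t)\},\qquad D(t):=\min\Big\{U(t),\ \min_{l<p<t}\{U(p)+b(p,t)\}\Big\}.$$

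Substitution gives $D(t)=\min_{l\le s<t}\{D(s)+w(s,t)+\lambda\}$, so $D(r)$ is the optimal priced cost. Each minimum over $s$ or $p$ involves only indices below $t$. We can therefore run two copies of Proposition 1 in alternation, and recover the path from their minimizing indices. ∎

### 5.2 Fitting via $k$-link paths

**Theorem 4.** *Let $\ell_1,\dots,\ell_n$ be admissible, and let $k\ge1$. There is a deterministic algorithm which returns an exact minimizer of the $k$-modal regression problem in $O(n\log^2 n)$ time.*

*Proof.* We may assume $k\le n$. By Definition 1, the optimal loss is $\min_{j\le k}F(j)$ for the costs (6). By superadditivity (Lemma 8), splitting a link never increases the cost, so this minimum equals $F(k)$.

Build the structure of Proposition 2. Since $a(s,s+1)=b(s,s+1)$, Lemmas 8 and 9 give a price oracle with $\tau=O(\log n)$. Theorem 3 then finds a cheapest $k$-link path in $O(n\log^2 n)$ time. For each link, we find the minimizer in (6) by trying every $p$, which takes $O(n)$ window queries in total. This divides $[n]$ into monotone sections, and Proposition 2 recovers the fits on them. ∎

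We next treat the formulation of [DP91]. A sequence has *$K$ sections* if it is a concatenation of $K$ possibly empty sequences which are alternately nondecreasing and nonincreasing, starting with a nondecreasing one. In [DP91], consecutive sections share an endpoint. This defines the same set, since a difference across a cut can be assigned to an adjacent, possibly empty, section of the matching direction.

**Corollary 2.** *For admissible losses and any $K\in[n]$, an optimal fit with $K$ sections can be computed in $O(n\log^2 n)$ time.*

*Proof.* The case $K=2k$ is Theorem 4. For $K=2k-1$, let $C:=1+a(0,n)-\sum_{i\in[n]}a(i-1,i)$, which is positive. Add $C$ to $b(s,t)$ whenever $n\in(s,t]$. This adds the same amount to both sides of (1), so Lemmas 8 and 9 still apply.

A cheapest $k$-link path costs at most $a(0,n)$, whereas any path which pays $C$ costs more. So its final nonincreasing section is empty, and it yields a fit with $K$ sections. Conversely, in any fit with $K$ sections we may assume that $n$ lies in the last section, by moving it there if that section is empty. Pairing consecutive sections then gives a path with at most $k$ links whose cost is at most the loss of the fit. ∎

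**Corollary 3.** *For admissible losses and any $B\ge\sum_{i\in[n]}\min\ell_i$, the least $k^\star$ for which some $k^\star$-modal fit has loss at most $B$ can be computed in $O(n\log^2 n)$ time.*

*Proof.* Return $1$ if $F(1)\le B$. Otherwise, run Algorithm 1 with the unknown value $k=k^\star-1$. The algorithm uses $k$ only to test whether $\kappa(\lambda)>k$. This is equivalent to $F(\kappa(\lambda))\le B$, and the oracle supplies that cost. At termination, $k^\star$ lies between $\kappa((\gamma^\star)^+)$ and $\kappa((\gamma^\star)^-)$. On this range $F$ is a known affine function, which determines $k^\star$. ∎

**Corollary 4.** *Given $n$ samples in $[N]$, a maximum likelihood $k$-modal distribution on $[N]$ can be computed in $O(n\log^2 n)$ time, as a histogram with at most $2n+1$ pieces.*

*Proof.* Let $c_x$ be the number of samples equal to $x$. Consider minimizing $\sum_{x\in[N]}(nu_x-c_x\log u_x)$ over $k$-modal $u\in[0,1]^N$. If $u=\rho\pi$ for a distribution $\pi$ and $\rho>0$, the objective is

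$$n(\rho-\log\rho)-\sum_{x\in[N]}c_x\log\pi_x.$$

Hence a minimizer has $\rho=1$ and maximizes the likelihood.

On each maximal run of unobserved points, replace all entries by the smallest one. This does not increase the objective. It also preserves $k$-modality, as it only deletes and repeats entries. Each run can thus be treated as a single index with a linear loss. After sorting, at most $2n+1$ admissible losses remain, and Theorem 4 applies. ∎

## 6 A lower bound for step functions

In this section, we show that the analog of Theorem 4 for constant pieces is unlikely to hold. In *$k$-step regression*, we minimize $\sum_{i\in[n]}\omega_i(u_i-y_i)^2$ over sequences $u$ with at most $k$ constant pieces, for given positive weights $\omega_i$.

Given three integer sequences $e^{(1)},e^{(2)},e^{(3)}$ indexed by $\{0,\dots,m\}$, define

$$V:=\max_{i_1+i_2+i_3=m}\Big(e^{(1)}_{i_1}+e^{(2)}_{i_2}+e^{(3)}_{i_3}\Big).$$

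After reversing and negating the third sequence, deciding whether $V\le0$ is the problem MaxConv UpperBound of [CMWW19]. They prove that a strongly subquadratic algorithm for it yields one for $(\min,+)$-convolution. Here strongly subquadratic means time $O(m^{2-\delta})$ for some $\delta>0$, up to factors polylogarithmic in the magnitude of the entries.

**Theorem 5.** *Comparing $V$ with a given integer reduces in $O(m)$ time to one instance of $k$-step regression with $n=3m+3$ and $k=m+3$. Its data and weights are integers bounded by a polynomial in $m$ and the magnitude of the entries. Hence a strongly subquadratic algorithm for $k$-step regression yields one for $(\min,+)$-convolution.*

*Proof.* Shifting each sequence changes $V$ by a known amount, so assume $e_0^{(r)}=0$ for $r\in[3]$. Let $W\ge1$ bound all entries in absolute value, and define

$$G:=100Wm,\qquad \omega_i^{(r)}:=G+e_i^{(r)}-e_{i-1}^{(r)},\qquad Q:=\sum_{r\in[3]}\sum_{i\in[m]}\omega_i^{(r)}.$$

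The instance consists of three consecutive groups. Group $r$ has offset $o_r:=r(2Q+2)$. For $i\in[m]$, its $i$th point has value $o_r+(-1)^i$ and weight $\omega_i^{(r)}$. The group ends with an *anchor* of value $o_r$ and weight $4Q^2$.

Fitting each group by its offset costs $Q$. A piece which meets two groups contains two points of weight at least $1$ whose values differ by at least $2Q$, so it costs at least $2Q^2>Q$. Hence every piece of an optimal fit lies in one group.

For such a piece, let $\Omega$ be its total weight, and let $S$ be the sum of $(-1)^i\omega_i^{(r)}$ over its points other than the anchor. Fitting the piece by its weighted mean, instead of the offset, saves $S^2/\Omega$. There are three kinds of pieces.

- A piece containing an anchor saves between $0$ and $\frac14$.
- A single point other than an anchor saves its weight, which is at most $G+2W$.
- Any other piece has $|S|\le G+2Wm=1.02G$ and $\Omega\ge1.96G$, so it saves at most $0.6G$.

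Exactly three pieces contain anchors, so there are at most $m$ others. If fewer than $m$ of these are single points, the total saving is at most

$$(m-1)(G+2W)+0.6G+\tfrac34<mG-3W\le mG+V.$$

Otherwise, the single points form prefixes of the three groups, with lengths satisfying $i_1+i_2+i_3=m$. Every such triple can occur, and these points save exactly $mG+\sum_{r}e^{(r)}_{i_r}$. Therefore, the optimal loss $\mathrm{OPT}$ satisfies

$$V\le Q-\mathrm{OPT}-mG\le V+\tfrac34.$$

Since $V$ is an integer, this determines how it compares with any given integer. ∎
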